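Claude

*Autonomous unpublished manuscript*

UDC 519.856

# Nearly tight bounds for monotone logit loading of Manhattan networks with routes of bounded length

**Abstract**

Dual methods for stochastic traffic equilibria evaluate, on every iteration, logit sums over all routes with at most $H$ edges. With $n$ edges and $S$ origins, the smoothed Bellman–Ford recursion does this in $O(SHn)$ operations. We prove that on the $m\times m$ grid with $m\le H\le 10^{-5}m^2$, for suitably placed origins and destinations, $\Omega(n\min\{SH,n\})$ operations are necessary in the worst case in two monotone models. In the first, route weights are summed by additions and multiplications, and the algorithm may adapt arbitrarily to the travel times and lose a factor of two. In the second, a possibly random log-sum-exp circuit approximates the characteristic function from below, within any fixed additive error. Conversely, suppose that $H\le n$ and the spectral radius of the matrix of edge weights is at most a constant $\rho<1$. Then, on any network, a randomized algorithm belonging to both models attains relative accuracy $\delta$ with probability $1-\delta$ in $O(n^2\ln n\ln(n/\delta))$ expected operations.

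## 1. Introduction

In [1] equilibria in the Beckmann and stable dynamics models are found by applying a universal gradient method to the dual problem. The running time is the number of iterations times the cost of one network loading. For ordinary equilibria a loading costs $O(Sn\ln n)$, by Dijkstra's algorithm. Stochastic equilibria have a better iteration bound, but a loading costs $O(SHn)$, by the smoothed Bellman–Ford recursion of [2]. Here $n$ is the number of edges, $S$ is the number of origins, and $H$ bounds the number of edges in a route. The reference example in [1] is a Manhattan network with $H=O(\sqrt n)$. The extra factor $H$ is one of the reasons for which [1] questions the usefulness of entropy regularization, and the same expense is noted in [3].

This paper determines how far the factor $SHn$ can be reduced by monotone computations. The answer is $n\min\{SH,n\}$. On Manhattan networks the recursion is optimal up to a constant for $SH\le n$. For $SH>n$ the answer holds up to logarithms, for randomized approximate loading under a spectral condition. The precise assumptions are collected in the theorem of Section 7.

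The closest lower bounds concern shortest paths with a bounded number of edges. For one origin, $\Omega(Hn)$ operations are needed by algorithms that compare path lengths [4]. For one pair of vertices, $(Hn)^{1-o(1)}$ is needed under hypotheses of fine-grained complexity [5]. A conditional bound $|V|^{4-o(1)}$ is known for all pairs and all values of $H$ together, on general graphs with vertex set $V$ [6]. Our bound is unconditional within its models, contains the factor $S$, and holds on the square grid with only one destination per origin. We know of no earlier superlinear bound for logit loading.

Section 2 defines the two models. The first charges only for summation, as in the semigroup model of range searching [7]. The second contains input-convex neural networks and tropical circuits with scalar gates, which are studied for other problems in [8, 9].

Section 3 constructs a large family of routes in the grid, no two of which can be recombined into a third. Using the bound $H$ to fix the sum of three detour lengths is an idea of [5]. The additional difficulty is that routes in a planar network must cross. We prevent them from exchanging pieces at crossings by counting edges modulo a constant.

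Section 4 shows that every route of the family needs an operation of its own. This follows the separation arguments of Schnorr [10] and Jerrum and Snir [11], adapted to real coefficients and to a single output in which all origins are added together. Section 5 deduces the two lower bounds.

Section 6 gives the algorithm for many origins. Random vertex samples come from [12], nested samples are used in [6], and walks are split at the first visit to a sample in [13]. Here the nested samples are arranged so that no route is counted twice, and the weight of the omitted routes is bounded by loop erasure [14].

Section 7 states the theorem and compares it with the bounds of [1].

## 2. The characteristic function and two models of its computation

Let $\langle V,E\rangle$ be a directed graph with $|V|\le n=|E|$, and let $2\le H\le n$. Each origin–destination pair $w\in OD$ has a demand $d_w>0$, and $d=\sum_w d_w$. As in [1, Section 6], the set $P_w$ of routes consists of all walks joining the pair that have at most $H$ edges. It is assumed nonempty.

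Write $|p|$ for the number of edges of a walk $p$, and $\Theta^p\in\mathbb Z_+^E$ for the vector of their multiplicities. Let $X$ be the set of nonnegative route flows meeting the demands, and put $\Theta x=\sum_p x_p\Theta^p$.

Fix $\gamma>0$ and free-flow times $\bar t\ge0$. For $t\ge\bar t$ put

$$z_e=e^{-t_e/\gamma},\qquad z^p=\prod_e z_e^{\Theta^p_e},\qquad Z_w=\sum_{p\in P_w}z^p,\qquad \Phi(t)=\gamma\sum_{w\in OD}d_w\ln Z_w. \tag{1}$$

This is the characteristic function, denoted $\gamma\psi(t/\gamma)$ in [1]. Every iteration of the method of [1] evaluates $\Phi$ and the edge flows $f=-\nabla\Phi$.

**Summation schemes.** A summation scheme starts from the variables $z_e$ and nonnegative constants, and applies binary additions and multiplications. It outputs polynomials $\tilde Z_w$ such that each $Z_w-\tilde Z_w$ has nonnegative coefficients. Thus it may omit routes, but may not invent or overcount them. Its *cost* is the number of additions.

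An algorithm may inspect $t$ and perform any auxiliary computation, free of charge, before choosing its scheme. This permits sorting, shortest-path searches, and pruning in the manner of Dial [15].

**Convex schemes.** A convex scheme is a finite list of functions of $t$, called *lines*, the last of which is its output $C$. Each line is one of the following:

1. an arbitrary affine function of $t$;
2. a sum $\alpha g+\alpha'g'$ of earlier lines, with $\alpha,\alpha'>0$;
3. $g\oplus_\eta g'=\eta\ln(e^{g/\eta}+e^{g'/\eta})$, for earlier lines $g,g'$ and any $\eta\ge0$, where $\oplus_0$ means maximum.

Its *cost* is the number of lines of the third kind.

A random convex scheme, whose distribution does not depend on $t$, is called *$\Delta$-accurate* if almost surely $C\le\Phi$ on $\{t\ge\bar t\}$, and

$$\Pr\{C(t)\ge\Phi(t)-\Delta\}\ge\tfrac12\qquad\text{for every }t\ge\bar t. \tag{2}$$

A deterministic scheme with $|C-\Phi|\le\Delta/2$ becomes $\Delta$-accurate after a constant is subtracted.

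Take a summation scheme with nonzero outputs, delete its identically zero intermediate results, and apply $\gamma\ln(\cdot)$ to the others. This gives a convex scheme for $\gamma\sum_w d_w\ln\tilde Z_w$ of no greater cost. The smoothed Bellman–Ford recursion [1, formula (19)] has this form. It is exact and costs $O(SHn)$ in both models.

## 3. A family of routes in the Manhattan network

In Sections 3–5 the graph is the $m\times m$ grid with edges in both directions, so that $n=4m(m-1)$. We assume $m\le H\le10^{-5}m^2$. Put

$$a=\lfloor m/100\rfloor,\qquad b=16\lceil H/(16a)\rceil,\qquad H'=2\lfloor H/2\rfloor.$$

Then $H/a\le b\le 2H/a\le a$. Let $k$ be the largest odd integer not exceeding $a/b$, and let $\ell$ be the number of multiples of 16 in $[0,H/5]$. We have

$$\frac{a^2}{6H}\le k\le\frac{a^2}{H},\qquad \ell\ge\frac H{80}. \tag{3}$$

For $j=1,\dots,k$ put $a_j=a+jb\le2a$. We build a ring road with $k$ lanes, four corners and three straights. It lies in the square $[-3a,3a]^2$, which fits in the grid.

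**Detours.** Take a directed edge $\Gamma_0$ and a chain of unit cells. The first cell is attached along $\Gamma_0$, each subsequent cell is attached along one of the three new sides of its predecessor, and every cell brings two new vertices. Obtain $\Gamma_l$ from $\Gamma_{l-1}$ by replacing the side along which cell $l$ is attached with its other three sides. We call $\Gamma_l$ the *detour of depth $l$*. It has $2l+1$ edges.

Each step adds a path parallel to an edge that lies only on the previous detour. By induction, the union of the detours is acyclic, its only walks between the ends of $\Gamma_0$ are the detours, and each detour has an edge belonging to no other.

**Corners.** Corner 0 consists of the directed segments

$$(a,-a_j)\to(a_k,-a_j),\qquad (a_{j'},-a_k)\to(a_{j'},-a),\qquad 1\le j,j'\le k.$$

Its *entry $j$* is $(a,-a_j)$ and its *exit $j'$* is $(a_{j'},-a)$. Corner $q$, for $q=1,2,3$, is its image under $q$ counterclockwise quarter turns about $(0,0)$.

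In corner $q\in\{0,1,2,3\}$ we also add a *mark* $(j,j')$ for each $j,j'$. In the coordinates of corner 0, this is the single detour of depth $2^q$, pointing straight down, of the edge $(a_{j'}-2,-a_j)\to(a_{j'}-1,-a_j)$. The edge itself is retained. Since $b\ge16$, the inner vertices of a mark meet nothing else.

The *elbow* $(j,j')$ is the path from entry $j$ to exit $j'$ that follows the two corresponding segments and takes the mark $(j,j')$ and no other.

**Straights.** Lane $j$ of straight $q\in\{1,2,3\}$ is the image under $q$ quarter turns of the segment $(-a,-a_j)\to(a,-a_j)$. It joins exit $j$ of corner $q-1$ to entry $j$ of corner $q$.

Before rotation, attach a winding chain of cells to the second edge of this segment, inside the box $[-a+1,a-1]\times[-a_j-b+2,-a_j]$. Counting rows of cells from the top, the chain fills the even rows and passes through each odd row by one cell, at alternating ends. It has at least $(b-2)(a-1)\ge ab/2\ge H/2$ cells. Different boxes are disjoint and do not meet the corners.

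Replace that second edge by the union of its detours of the following depths $l$:

- on straights 1 and 2, the $\ell$ multiples of 16 in $[0,H/5]$;
- on straight 3, all $l\in[0,H/2]$ with $l\equiv H'/2-3a-15\pmod{16}$.

**Origins and destinations.** Put $S'=\min\{S,k\}$. For $s=1,\dots,S'$, pair $s$ goes from entry $s$ of corner 0 to exit $s$ of corner 3, that is, from $(a,-a_s)$ to $(-a,-a_s)$. Its demand $d_s>0$ is arbitrary. Its *direct route* $\beta_s$ is the horizontal segment between these points.

The corners, the straights and the direct routes form an acyclic subgraph $\mathcal N$. In it no edge enters an origin or leaves a destination. A route of pair $s$ inside $\mathcal N$ is either $\beta_s$ or a *ring route*, which passes through all corners and straights in order.

Suppose a ring route uses lane $j_q$ and depth $l_q$ on straight $q$, and takes $\nu_q$ marks in corner $q$. Put $j_0=j_4=s$. Apart from the marks, it crosses corner $q$ by a monotone staircase of $b(j_q+j_{q+1})$ edges. Therefore

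$$\frac{|p|}2=3a+b\sum_{q=0}^3j_q+\sum_{q=0}^32^q\nu_q+l_1+l_2+l_3. \tag{4}$$

Call a ring route *special* if it crosses every corner by an elbow and has exactly $H'$ edges. For any choice of $j_1,j_2,j_3,l_1,l_2$, equation (4) determines $l_3$. This value is admissible: it has the required residue, and it is nonnegative because $7a+15+2H/5\le H'/2$. So every pair has exactly $k^3\ell^2$ special routes.

The special routes can be singled out by a linear cost. For a ring route $p$ define

$$G(p)=21k(H'-|p|)+\sum_{q=0}^3(j_q+j_{q+1})+\sum_{\text{marks }(j,j')\text{ on }p}(10k-j-j'). \tag{5}$$

Then $G(p)=21kH'+\langle c,\Theta^p\rangle$ with integers $c_e\in[-21k,0]$. To see this, give every ring edge the cost $-21k$. Then add $j$ on the ring edge leaving each entry $j$, add $j'$ on the ring edge reaching each exit $j'$, and add $10k-j-j'$ on the first edge of each mark $(j,j')$.

**Lemma 1.** *Every ring route satisfies $G(p)\ge40k$, with equality exactly for the special routes.*

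*Proof.* By (4), $|p|$ is even, so $|p|\le H'$ and all terms of (5) are nonnegative. If $|p|<H'$, then $G(p)\ge42k$.

Let $|p|=H'$. Then (4) gives $\sum_q2^q\nu_q\equiv15\pmod{16}$. Replacing two summands $2^q$ by one summand $2^{q+1}$, or deleting two summands 8, preserves the residue and reduces the number of summands. This process ends at $1+2+4+8$. Hence $\sum_q\nu_q\ge4$, with equality only if all $\nu_q=1$.

Each mark contributes at least $8k$ to (5), and the middle sum is positive. So five or more marks give $G(p)>40k$.

It remains to consider one mark in each corner. If $(j,j')$ is the mark in corner $q$, monotonicity of the staircase gives $j\le j_q$ and $j'\le j_{q+1}$. This corner therefore contributes at least $10k$. Equality means that $(j,j')=(j_q,j_{q+1})$, which holds exactly when the corner is crossed by an elbow. ∎

Divide the special routes of all pairs into $k^2$ *classes*, according to the residues

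$$j_2-j_1-j_0,\qquad j_3-j_1-2j_0\pmod k.$$

Since $k$ is odd, within a class any two of $j_0,\dots,j_3$ determine the other two. Thus the lane numbers of two routes of one class agree either in all four positions or in at most one.

**Lemma 2.** *If $p,p'$ belong to one class and a special route $p''$ lies in $p\cup p'$, then $p''=p$ or $p''=p'$.*

*Proof.* Every mark and every detour of $p''$ is taken by $p$ or by $p'$.

Suppose that all lane numbers of $p$ and $p'$ agree. Then $p''$ has the same lanes, and two of its three depths agree with those of one and the same route, $p$ or $p'$. By (4), so does the third.

Otherwise the elbows of $p$ and $p'$ differ in every corner. Label each corner by the route whose elbow $p''$ uses. If corners $q-1$ and $q$ have different labels, with indices modulo 4, then $j_q=j'_q$. A nonconstant labelling of a cycle changes at least twice, whereas at most one lane number agrees. So $p''$ has all the elbows of one route, say $p$. It shares a lane with $p'$ on at most one straight. Hence two of its depths are those of $p$, and (4) gives the third. ∎

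## 4. Passage to polytopes

Associate a polytope $Q_g\subset\mathbb R^E$ with each line of a convex scheme. For the line $\mathrm{const}-\langle y,t\rangle$ it is $\{y\}$. For $\alpha g+\alpha'g'$ it is $\alpha Q_g+\alpha'Q_{g'}$. For $g\oplus_\eta g'$ it is $\operatorname{conv}(Q_g\cup Q_{g'})$. Let $Q$ be the polytope of the output. Put

$$\mathcal P=\{\Theta x:x\in X\}+\mathbb R_+^E.$$

Since $0\le g\oplus_\eta g'-\max\{g,g'\}\le\eta\ln2$, induction over the lines and formula (1) give, for $\tau\ge0$,

$$\lim_{\lambda\to\infty}\frac{C(\bar t+\lambda\tau)}\lambda=-\min_{y\in Q}\langle y,\tau\rangle,\qquad \lim_{\lambda\to\infty}\frac{\Phi(\bar t+\lambda\tau)}\lambda=-\min_{y\in\mathcal P}\langle y,\tau\rangle. \tag{6}$$

For a special route $p$ of pair $s$ put

$$v_0=\sum_{i=1}^{S'}d_i\Theta^{\beta_i},\qquad r_p=d_s(\Theta^p-\Theta^{\beta_s}),\qquad v_p=v_0+r_p.$$

In the flow $v_p$, pair $s$ takes $p$ and all other pairs take their direct routes. These routes are vertex-disjoint simple paths. Let $\tau^p$ equal 1 on their edges and $H+1$ elsewhere. Then $v_p$ is the unique minimizer of $\langle\cdot,\tau^p\rangle$ on $\mathcal P$.

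Any two or three of the vectors $r_p$ are linearly independent. Indeed, on the ring edges they are positive multiples of distinct 0–1 vectors with $H'$ ones each. In a dependence among these 0–1 vectors the coefficients would sum to zero. This is impossible for two distinct points, and three distinct vertices of a cube are never collinear.

**Lemma 3.** *Let $p,p'$ belong to one class, let $y,y'\in\mathcal P$, and suppose $y+y'=v_p+v_{p'}$. Then $y-v_0\in\operatorname{span}\{r_p,r_{p'}\}$.*

*Proof.* Write $y=\Theta x+u$ and $y'=\Theta x'+u'$, with $x,x'\in X$ and $u,u'\ge0$. All terms are supported in $\mathcal N$. The vector $u+u'$ is the difference of two flows with equal demands, so it is a nonnegative circulation. Since $\mathcal N$ is acyclic, $u=u'=0$.

The edges of a direct route belong to no other route in $\mathcal N$. Hence the flow that $x+x'$ puts on each direct route is determined by $v_p+v_{p'}$. Let $s,s'$ be the pairs of $p,p'$. The ring routes of $x+x'$ then carry the total amount $d_s+d_{s'}$ and produce the edge flow $d_s\Theta^p+d_{s'}\Theta^{p'}$.

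Since $G$ is affine in the incidence vector, its average over these routes is $40k$. By Lemma 1 all of them are special. They lie in $p\cup p'$, so by Lemma 2 each is $p$ or $p'$. Thus $x$ uses only $p$, $p'$ and direct routes, which proves the claim. ∎

**Lemma 4.** *If a convex scheme of cost $T$ has $Q\subseteq\mathcal P$, then $v_p\in Q$ for at most $(2T+1)k^2$ special routes $p$.*

*Proof.* Let $\mathcal F$ be the set of such routes in one class. It suffices to show that $|\mathcal F|\le2T$ whenever $|\mathcal F|\ge2$.

For $p\in\mathcal F$ define points $y_p(g)\in Q_g$ recursively. For an affine line take the only point of its polytope. For a sum take the corresponding combination. For a $\oplus$-line *choose* an argument whose point has the least scalar product with $\tau^p$, and copy that point. By induction, $y_p(g)$ minimizes $\langle\cdot,\tau^p\rangle$ on $Q_g$. Hence $y_p(C)=v_p$.

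Say that $p$ *uses* the output, both arguments of any sum that it uses, and the chosen argument of any $\oplus$-line that it uses.

Suppose $p$ uses $g$, and let $y\in Q_g$. Substitute $y$ for $y_p(g)$ along one chain of uses leading from $g$ to the output, keeping the other summands fixed. By convexity of $Q$, this shows that $v_p+\mu(y-y_p(g))\in Q$ for all small $\mu>0$. If $p'$ also uses $g$, then for small $\mu>0$ both points

$$v_p+\mu\big(y_{p'}(g)-y_p(g)\big),\qquad v_{p'}+\mu\big(y_p(g)-y_{p'}(g)\big)$$

lie in $\mathcal P$. Lemma 3 yields

$$y_p(g)-y_{p'}(g)\in\operatorname{span}\{r_p,r_{p'}\}. \tag{7}$$

Fix $p\in\mathcal F$. Call a line $g$ *shared* if it is used by $p$ and by some other $p'\in\mathcal F$. For such a line let $\xi(g)$ be the coefficient of $r_p$ in (7). It does not depend on $p'$. Indeed, if $p''$ also uses $g$, then $y_{p'}(g)-y_{p''}(g)\in\operatorname{span}\{r_{p'},r_{p''}\}$, and $r_p,r_{p'},r_{p''}$ are linearly independent.

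The output is shared and $\xi(C)=1$. Let $g$ be the earliest shared line with $\xi(g)\ne0$. It is not affine, since there the difference (7) vanishes. It is not a sum, since both arguments would be shared and one would have $\xi\ne0$. So $g$ is a $\oplus$-line.

If another route of $\mathcal F$ used $g$ and chose the same argument as $p$, that argument would be an earlier shared line with the same value of $\xi$. Hence this choice, at this line, belongs to $p$ alone. The scheme offers only $2T$ such choices. ∎

## 5. Application to network loading

**Summation schemes.** We construct one vector of travel times at which almost all the weight is spread evenly over the special routes.

Let $\pi$ number the vertices of $\mathcal N$ consecutively in topological order. With $c$ from Section 3, put

$$\tau_e=c_e+22k\big(\pi(v)-\pi(u)\big)\quad\text{for ring edges }e=(u,v).$$

These are integers in $[1,22kn]$. On all other grid edges put $\tau_e=22knH+1$, which is $O(n^2)$ by (3). The terms containing $\pi$ telescope along a ring route. By Lemma 1, the special routes of pair $s$ have a common $\tau$-length, and every other route of this pair is longer by at least 1. Take

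$$t^0=\lambda\tau,\qquad\lambda=\max\{2\gamma H,\ \max_e\bar t_e\}. \tag{8}$$

There are at most $\sum_{l\le H}4^l\le e^{2H}$ routes for each pair. At $t^0$, therefore, all its nonspecial routes together weigh no more than one special route.

Consider a summation scheme of cost $T$ with $\tilde Z_s\ge Z_s/2$ at $t^0$ for all $s$. It cannot overcount. So each $\tilde Z_s$ contains the monomials of at least $k^3\ell^2/2-1\ge k^3\ell^2/4$ special routes.

Form the convex scheme for $\gamma\sum_sd_s\ln(\tilde Z_s+z^{\beta_s})$, of cost at most $T+S'$. No cancellations occur, so its polytope is $\sum_sd_sQ_s$, where $Q_s$ is the convex hull of the exponent vectors of $\tilde Z_s+z^{\beta_s}$. This polytope lies in $\mathcal P$ and contains $v_p$ for each special route just counted. Lemma 4 gives $(2T+2S'+1)k^2\ge S'k^3\ell^2/4$. Since $\ell\ge8$,

$$T\ge S'k\ell^2/10. \tag{9}$$

Accuracy was required at the single point $t^0$. Thus (9) holds however the scheme was chosen.

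**Convex schemes.** Consider a $\Delta$-accurate random convex scheme, with any $\Delta<\infty$. From $C\le\Phi$ and (6) we get $\min_Q\langle y,\tau\rangle\ge\min_{\mathcal P}\langle y,\tau\rangle$ for all $\tau\ge0$. A point outside $\mathcal P$ is separated from it by a nonnegative vector, so $Q\subseteq\mathcal P$ almost surely.

Fix a special route $p$, and apply (2) at the points $\bar t+\lambda\tau^p$ for $\lambda=1,2,\dots$. With probability at least $1/2$, the event in (2) occurs for infinitely many $\lambda$. In that case (6) gives $\min_Q\langle y,\tau^p\rangle\le\langle v_p,\tau^p\rangle$, and uniqueness of the minimizer forces $v_p\in Q$.

Summing over $p$ and using Lemma 4, we obtain $(2\,\mathbb ET+1)k^2\ge S'k^3\ell^2/2$. Hence

$$\mathbb ET\ge S'k\ell^2/10. \tag{10}$$

Finally, (3) gives $kH\ge a^2/6=\Omega(n)$, and therefore

$$S'k\ell^2\ge\frac{kH\cdot\min\{SH,kH\}}{6400}=\Omega\big(n\min\{SH,n\}\big). \tag{11}$$

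## 6. Computing the characteristic function and its gradient for many origins

The bound (11) stops growing at $SH=n$. We now show that the true cost does too, up to logarithms. In this section the graph is arbitrary.

Let $A(t)$ be the matrix with entries $A_{uv}=\sum_{e=(u,v)}z_e$. Assume that

$$\text{the spectral radius of }A(\bar t)\text{ is at most }\rho<1, \tag{12}$$

and put $\kappa=\frac4{1-\rho}\ln\frac2{1-\rho}$. Condition (12) is the usual convergence condition for logit assignment with cycles [16]. On the grid it holds with $\rho=1/2$ if all $\bar t_e\ge\gamma\ln8$.

The spectral radius of a nonnegative matrix is monotone in the entries and is at least every diagonal entry. So for all $t\ge\bar t$,

$$(A(t)^l)_{vv}\le\rho^l. \tag{13}$$

Let $\delta\in(0,1/2]$, and put

$$J=\lceil\log_2(2H)\rceil,\qquad h=\lceil\kappa\ln(2Jn^2/\delta^2)\rceil,\qquad h_j=\min\{2^jh,H\}.$$

Put $R_0=V$. For $1\le j<J$, obtain $R_j$ by keeping each vertex of $R_{j-1}$ independently with probability $1/2$. Put $R_J=\varnothing$.

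For a walk $p$, let $o_j(p)$ be the number of its edges before the first visit to $R_j$ plus the number after the last visit. If $p$ misses $R_j$, put $o_j(p)=|p|$. For integers $\sigma\ge0$, define $W_j(u,v,\sigma)$ as the sum of $z^p$ over the walks from $u$ to $v$ satisfying

$$\sigma+o_i(p)\le h_i,\qquad i=j,\dots,J. \tag{14}$$

For $i=J$ this condition reads $\sigma+|p|\le H$.

Clearly $W_j(u,v,\sigma)=0$ for $\sigma>h_j$. For $\sigma\le h_j$ we have

$$W_j(u,v,\sigma)=\begin{cases}\mathbf 1_{u=v}+\sum\limits_{e=(u,u')}z_e\,W_j(u',v,\sigma+1),&u\notin R_j,\\[4pt] \sum\limits_{e=(v',v)}W_j(u,v',\sigma+1)\,z_e,&u\in R_j,\ v\notin R_j,\\[4pt] W_{j+1}(u,v,\sigma),&u,v\in R_j.\end{cases} \tag{15}$$

In the first two cases, removing the edge at an endpoint outside $R_j$ reduces every $o_i$, $i\ge j$, by exactly one. In the third case $o_j(p)=0$, so the condition with $i=j$ is automatic.

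**Loading with nested samples**

1. Draw the sets $R_j$.
2. For $j=J,\dots,1$ and $\sigma=h_j,\dots,0$, compute $W_j(u,v,\sigma)$ by (15) for all $(u,v)\in(R_j\times V)\cup(V\times R_{j-1})$.
3. For $w=(u,v)$ output $\tilde Z_w=W_1(u,v,0)$. If this sum is empty, output the weight of one fixed route instead.

Every value on the right of (15) is either zero or already computed. In particular, $W_{j+1}$ is available on $V\times R_j$. By (14), the algorithm is a summation scheme, and it does not depend on $t$.

Level $j$ takes $O(|R_{j-1}|h_jn)$ operations, and $\mathbb E|R_{j-1}|=2^{1-j}|V|$. The expected total is

$$O(Jh|V|n)=O\big(\kappa\,n^2\ln n\,\ln(n/\delta)\big). \tag{16}$$

**Lemma 5.** *Under (12), for every $t\ge\bar t$ and every $w$,*

$$\mathbb E\big[1-\tilde Z_w/Z_w\big]\le2Je^{-h/\kappa}.$$

*Proof.* Draw $p\in P_w$ with probability $z^p/Z_w$, independently of the samples. It suffices to bound the probability that $o_j(p)>h_j$ for some $j\ge1$.

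For a given $j$, this event implies $j<J$ and $|p|>h_j=2^jh$. It also implies that the initial or the final segment of $p$ with $L=2^{j-1}h$ edges misses $R_j$. We treat the initial segment. The final one is handled by reversing all edges.

Erase the loops of the segment. That is, write it as $\omega_0e_1\omega_1\cdots e_K\omega_K$, where each $\omega_i$ is the closed walk, possibly empty, that lasts until the segment's last visit to the current vertex. Then $e_1\cdots e_K$ is a simple path. Deleting the $\omega_i$ from $p$ leaves a route $p^\circ\in P_w$.

Given $p^\circ$ and $K=i$, the route $p$ is obtained by inserting closed walks of total length $L-i$ at the first $i+1$ vertices of $p^\circ$. Their lengths can be chosen in $\binom Li$ ways. By (13), each choice contributes weight at most $\rho^{L-i}z^{p^\circ}$. Summing over $p^\circ$ gives

$$\Pr\{|p|\ge L,\ K=i\}\le\binom Li\rho^{L-i}.$$

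With $\zeta=(1-\rho)/2$ it follows that

$$\mathbb E\big[\zeta^K\mathbf 1_{|p|\ge L}\big]\le(\rho+\zeta)^L\le e^{-\zeta L}.$$

The segment has more than $K$ distinct vertices. Given $p$, it therefore misses $R_j$ with probability at most

$$\exp(-2^{-j}K)=(\zeta^K)^\theta,\qquad \theta=\frac{2^{-j}}{\ln(1/\zeta)}<1.$$

By Jensen's inequality, the probability that $|p|\ge L$ and the segment misses $R_j$ is at most $e^{-\zeta L\theta}=e^{-h/\kappa}$. It remains to sum over the levels and the two ends. ∎

There are at most $n^2$ pairs. By Lemma 5 and Markov's inequality, with probability at least $1-\delta$,

$$(1-\delta)Z_w\le\tilde Z_w\le Z_w\qquad\text{for all }w\in OD. \tag{17}$$

Put $\tilde\Phi=\gamma\sum_wd_w\ln\tilde Z_w$. Reverse differentiation [17] computes $\tilde f=-\nabla\tilde\Phi$ at a constant multiple of the cost of $\tilde\Phi$.

The vector $\tilde f$ is the edge flow of the logit distribution conditioned on the retained routes, so it meets all demands exactly. Under (17), this conditioning changes each route distribution by at most $2\delta$ in the 1-norm. Hence

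$$0\le\Phi(t)-\tilde\Phi(t)\le2\gamma d\delta,\qquad\|f-\tilde f\|_1\le2dH\delta. \tag{18}$$

The inequality $\tilde\Phi\le\Phi$ holds for every outcome. So $\tilde\Phi$ is also a $2\gamma d\delta$-accurate random convex scheme.

## 7. Comparison of the bounds

Formulas (9)–(11) and (16)–(18) prove the following result.

**Theorem.** *There is an absolute constant $c_*>0$ with the following property. Consider the $m\times m$ grid with $m\le H\le10^{-5}m^2$, any $S\ge1$, $\gamma>0$ and $\bar t\ge0$. There is a set of at most $S$ origin–destination pairs such that, for arbitrary positive demands, (a) and (b) hold.*

*(a) At the vector $t^0\ge\bar t$ given by (8), every summation scheme that finds all $Z_w$ within a factor of two has at least $c_*n\min\{SH,n\}$ additions.*

*(b) For every finite $\Delta$, every $\Delta$-accurate random convex scheme for $\Phi$ has expected cost at least $c_*n\min\{SH,n\}$.*

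*Conversely, consider any network with $|V|\le n$ and $2\le H\le n$ that satisfies (12), any set of pairs, and any $\delta\in(0,1/2]$.*

*(c) Loading with nested samples belongs to both models and takes $O(\kappa n^2\ln n\ln(n/\delta))$ operations in expectation. For each $t\ge\bar t$, it satisfies (17) and (18) with probability at least $1-\delta$.*

Table 1 gives the resulting worst-case cost of one loading on the grid, in the two models, for fixed $\rho$ and $\delta$.

Table 1

| Cost of one loading | $SH\le n$ | $SH>n$ |
|---|---|---|
| Smoothed Bellman–Ford [1, 2], exact | $O(SHn)$ | $O(SHn)$ |
| Nested samples, approximate, under (12) | $O(n^2\ln^2n)$ | $O(n^2\ln^2n)$ |
| Lower bound | $\Omega(SHn)$ | $\Omega(n^2)$ |

Take $H$ of order $\sqrt n$, as in [1]. For $S=O(\sqrt n)$ the cost is $\Theta(Sn^{3/2})$, so neither the factor $S$ nor the factor $H$ can be reduced. When every vertex is an origin, the bound $O(n^{5/2})$ of [1] falls to $O(n^2\ln^2n)$.

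The lower bounds allow arbitrary $\bar t$, so they remain valid under (12). Part (a) persists when more pairs are added, in particular for a complete matrix of demands between the chosen vertices. If $t^0$ is taken as the vector of free-flow times, (a) applies to the very first iteration of the method of [1].

Part (b) does not require the individual $Z_w$ to be computed, and it leaves affine functions and positive combinations free of charge. Since $g\oplus_00$ and $g\oplus_10$ are the ReLU and softplus activations, it also bounds the number of neurons in an input-convex network that approximates $\Phi$ uniformly on $\{t\ge\bar t\}$.

The error in (c) has the form that gradient methods tolerate. Let $L_1$ be a Lipschitz constant of $\nabla\Phi$, and suppose (18) holds at a point $y$. Convexity of $\tilde\Phi$, the inequality $\tilde\Phi\le\Phi$ and Young's inequality give

$$0\le\Phi(t)-\tilde\Phi(y)+\langle\tilde f,t-y\rangle\le L_1\|t-y\|_2^2+2\gamma d\delta+\frac{2(dH\delta)^2}{L_1}.$$

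This is an inexact oracle in the sense of [18], and its error enters the cost (16) only through a logarithm.

The results have the following limits. The lower bounds concern one loading, not the total cost of finding an equilibrium. They do not cover algorithms that rely on cancellation, such as the fast Fourier transform. The example uses routes that exhaust the bound $H$ and travel times of very different sizes (within a ratio $O(n^2)$ in part (a), and unbounded in part (b)). It gives no bound for the model with routes of unrestricted length. The constants were not optimized, and all comparisons are asymptotic.
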